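# DIFFERENCE-SEEKING GANS WITH RESTRICTED DISCRIMINATORS: AN EXACT CRITERION FOR UNSEEN SAMPLE GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The difference-seeking generative adversarial network (DSGAN) is designed to generate samples outside the support of its training data. The theorem behind it assumes a discriminator of infinite capacity. We determine when this assumption can be dropped. For a large family of losses and any convex constraint or penalty on the discriminator, an optimal generator of unseen data exists provided that clipping the discriminator's output from above is free. Under a further first-order condition, every optimal generator produces only unseen data. For compact constraints and penalties, the clipping condition is also necessary. If it fails, there are continuous densities with disjoint supports for which every optimal generator produces only *seen* data. Lipschitz constraints and convex gradient penalties satisfy the criterion. Smooth classes, finite feature sets and, in dimension at least two, the usual kernels and fixed ReLU architectures do not.

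## 1 INTRODUCTION

Novelty detection and semi-supervised learning benefit from samples that lie near the training data without belonging to it. To produce them, Sung et al. (2020) introduced the DSGAN. Given the seen density $p_d$ and a reference density $p_{\bar d}$, it fits the mixture $\alpha p_d+(1-\alpha)p_g$ to $p_{\bar d}$. Their main theorem concerns continuous densities with $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)=\{p_d>0\}$. It states that an optimal generator satisfies
$$\mathrm{Supp}(p_g)\subseteq \mathrm{Supp}(p_{\bar d})\setminus\mathrm{Supp}(p_d).\tag{1}$$

That theorem uses the logistic loss and allows every function as a discriminator. This setting is well understood, since Tolstikhin et al. (2017) give the minimizer explicitly for differentiable $f$-divergences. In practice, however, discriminators are restricted. The experiments of Sung et al., for example, use a Wasserstein loss with a gradient penalty. The objective then no longer splits into pointwise problems, and the existing proofs do not apply.

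Our contributions are as follows.

(1) We extend (1), in a stronger and quantitative form, to arbitrary distributions, general losses, and every convex regularizer that does not increase under clipping (Theorem 1).

(2) We prove a converse for compact regularizers. Without the clipping property, all optimal generators can be confined to the seen data (Theorem 2). For the linear loss, we compute exactly the worst-case cost of requiring the conclusion of Theorem 1 (Theorem 3).

(3) For analytic discriminators, we show that total failure occurs at every $\alpha$, arbitrarily close to any instance that satisfies the hypothesis of (1) and has positive optimal loss (Theorem 4). We also decide the criterion for the standard discriminator classes (Sec. 4).

## 2 DSGAN WITH A RESTRICTED DISCRIMINATOR

### 2.1 Formulation

Let $P_d$, $P_{\bar d}$ and $P_g$ be probability measures on a Borel set $X\subseteq\mathbb R^N$. Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. We call $(\alpha,P_d,P_{\bar d})$ an *instance*. A discriminator is a bounded Borel function $f$ on $X$, and $\wedge$ denotes the pointwise minimum.

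A *loss* is a pair of $C^1$ functions $a,b:\mathbb R\to\mathbb R$, with $a$ concave and $b$ convex, such that
$$a',b'>0,\qquad a(0)=b(0)=0,\qquad a'(0)=b'(0)=1 .$$
A *regularizer* is a convex functional $R$ on discriminators, with values in $[0,\infty]$, such that $R(0)=0$ and $R(f+t)=R(f)$ for all constants $t$. The last condition says that the output bias is free. A *class* $\mathcal F$ is a convex set of discriminators that contains $0$ and is invariant under adding constants. We identify it with the regularizer equal to $0$ on $\mathcal F$ and $\infty$ elsewhere.

The objective is
$$V(P_g,f)=\int a(f)\,dP_{\bar d}-\int b(f)\,d(\alpha P_d+\beta P_g)-R(f).\tag{2}$$
We write
$$C(P_g)=\sup_fV(P_g,f),\qquad C^*=\inf_{P_g}C(P_g),\qquad \mathcal E(P_g)=C(P_g)-C^*,$$
where $P_g$ ranges over all probability measures on $X$.

The *linear loss* $a(t)=b(t)=t$ gives the Wasserstein and maximum mean discrepancy (MMD) objectives. The *logistic loss* is $a(t)=t-\log\cosh t$, $b(t)=t+\log\cosh t$. With this loss, $R=0$ and $D=(1+\tanh f)/2$, (2) is the objective of Sung et al. plus $\log4$. Using only bounded $f$ does not change its supremum, as one sees by truncating the optimal discriminator.

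Let $\Delta=(P_{\bar d}-\alpha P_d)_+$ be the positive part of the difference. Its mass is at least $\beta$. We define the set of *difference-seeking generators* as
$$\mathcal Q=\{P_g:\ \beta P_g\le\Delta\}.$$
For general measures, the hypothesis of (1) reads
$$P_d(S)=1\quad\text{and}\quad P_{\bar d}\le\alpha P_d\ \text{ on } S,\tag{H}$$
where $S$ is the seen set. For densities we take $S=\{p_d>0\}$.

Under (H), $\Delta$ is the restriction of $P_{\bar d}$ to $X\setminus S$. Thus $P_g\in\mathcal Q$ means that $P_g(S)=0$ and $P_g\le P_{\bar d}/\beta$. For continuous densities this implies (1).

### 2.2 Case Study on Two Small Discriminator Classes

Both examples use the linear loss and satisfy (H).

**Generation of seen data.** Let $X=[-1,1]$ and $\mathcal F=\{w_1x+w_2x^2+t:|w_1|,|w_2|\le1,\ t\in\mathbb R\}$. For any $\alpha$ and $0<r^2<\alpha/2$, take
$$P_d=\tfrac12\delta_0+\tfrac14(\delta_{-1}+\delta_1),\qquad P_{\bar d}=\tfrac12(\delta_{-r}+\delta_r).$$
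Then
$$C(P_g)=\beta\Big|\int x\,dP_g\Big|+\frac\alpha2-r^2+\beta\int x^2\,dP_g.$$
The unique minimizer is $\delta_0$, the mode of the seen data. The discriminator $-x^2$ has a peak there, and the class does not allow this peak to be cut off.

**Ties.** Let $X=\{1,2,3\}$ and $\mathcal F=\{f:|f(1)-f(2)|+|f(3)-f(2)|\le1\}$. Take $\alpha=2/3$, $P_{\bar d}=\delta_2$ and $P_d=\frac34\delta_1+\frac14\delta_3$. Then
$$C(P_g)=\max\{\tfrac12+\tfrac13P_g(\{1\}),\ \tfrac16+\tfrac13P_g(\{3\})\}.$$
Here peaks can be cut off, and the unseen generator $\delta_2$ is optimal. The seen generator $\delta_3$ is optimal as well. A statement about *all* minimizers therefore needs a second condition.

### 2.3 Designing the Discriminator

We call $R$ *clipping-stable* if
$$R(f\wedge c)\le R(f)\quad\text{for all } f\text{ and all constants } c.$$
This concerns the output of the discriminator and is unrelated to weight clipping.

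To rule out ties, we also consider nonconstant ceilings. For a bounded Borel function $\phi\ge0$, put
$$\rho(\phi)=\sup_{f:\,R(f)<\infty}\big[R(f\wedge(-\phi))-R(f)\big].$$
Clipping stability is the statement $\rho(0)=0$. The second condition is
$$\rho(t\phi)=o(t)\ \text{ as }t\downarrow0,\quad\text{for every nonnegative }\phi\in C_c^\infty(\mathbb R^N).\tag{T}$$

The loss enters our bounds only through
$$\omega(t)=t\,\big(a'(-t)-b'(-t)\big),\qquad t\ge0.$$
We always have $\omega(t)=o(t)$ as $t\downarrow0$. For the linear loss $\omega=0$, and for the logistic loss $\omega(t)=2t\tanh t\le2t^2$.

## 3 THEORETICAL RESULTS

Our first result assumes neither densities, nor (H), nor the existence of an optimal discriminator.

**Theorem 1.** *Let $R$ be clipping-stable. The following hold for every loss and every instance.*

*(a) $C$ has a global minimizer in $\mathcal Q$.*

*(b) If $C^*<\infty$, then for every $P_g$ and every bounded Borel $\phi\ge0$,*
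$$\beta\int\phi\,dP_g\le\int\phi\,d\Delta+\mathcal E(P_g)+\rho(\phi)+\omega(\|\phi\|_\infty).\tag{3}$$

*(c) If $C^*<\infty$ and (T) holds, then every global minimizer belongs to $\mathcal Q$.*

*Proof.* See Appendix A. □

The theorem of Sung et al. follows from (c) with the logistic loss and $R=0$.

For the rest of this section, let $X=[-1,1]^N$. We call $R$ *compact* if it is finite only on continuous functions and each set $\{f:R(f)\le r,\ \max f=0\}$, $r<\infty$, is compact in the uniform norm. One example is the class $\mathcal K+\mathbb R$, where $\mathcal K$ is any compact convex set of continuous functions containing $0$.

**Theorem 2.** *Let $R$ be compact and not clipping-stable, and fix any loss. There are $\lambda,\kappa>0$, $\alpha\in(0,1)$, and continuous densities $p_d,p_{\bar d}$ on $X$ with disjoint closed supports such that, for the regularizer $\lambda R$, the minimum of $C$ is finite and attained, and*
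$$P_g(\{p_d=0\})\le\kappa\,\mathcal E(P_g)\quad\text{for all }P_g.\tag{4}$$
*In particular, every global minimizer produces seen data with probability one.*

*Proof.* See Appendix B. □

For a class we have $\lambda R=R$, so the weight $\lambda$ plays no role. Inequality (4) also applies to minimizing sequences. The failure is therefore not caused by allowing generators without densities.

Next, we measure the failure by how far the class is from being clipping-stable.

**Theorem 3.** *For a compact class $\mathcal F$ and the linear loss,*
$$\sup_{\text{instances}}\Big(\inf_{Q\in\mathcal Q}C(Q)-C^*\Big)=2\sup_{f\in\mathcal F,\ c\in\mathbb R}\ \inf_{h\in\mathcal F}\|f\wedge c-h\|_\infty .$$
*The left side is unchanged if only instances satisfying (H) are allowed.*

*Proof.* See Appendix C. □

In Theorem 2, the construction chooses the instance, including $\alpha$. For analytic discriminators we can prescribe $\alpha$ exactly and the densities approximately.

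**Theorem 4.** *Let $\mathcal F$ be a compact class whose nonconstant members attain their maxima only on Lebesgue-null sets. Fix any loss, any $\alpha$, and continuous densities that satisfy (H) and have $C^*>0$. Then, arbitrarily close to these densities in $L^1$, there are continuous densities that satisfy (H) with the same $\alpha$ and satisfy (4) for some $\kappa$.*

*Proof.* See Appendix D. □

Theorems 1 and 2 leave a compact class with only two possibilities. If it is clipping-stable, every instance satisfying (H) has an optimal generator whose samples are all unseen. Otherwise, some such instance has only optimal generators whose samples are all seen.

## 4 APPLICATIONS

The results of this section are proved in Appendix E.

### 4.1 Discriminators That Generate Unseen Data

Let $X=\mathbb R^N$. Write $W_1$ for the Wasserstein-1 distance and $W_1(P_g,\mathcal Q)=\inf_{Q\in\mathcal Q}W_1(P_g,Q)$.

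**Corollary 1.** *Assume $C^*<\infty$. For any loss, all global minimizers lie in $\mathcal Q$ in each of the following cases:*

*(i) $\mathcal F=\{f:|f(x)-f(y)|\le L|x-y|^s\text{ for all }x,y\}$, where $L>0$ and $0<s\le1$;*

*(ii) $R(f)=\lambda\int(|\nabla f|-L)_+^p\,w\,dx$ for Lipschitz $f$ and $R(f)=\infty$ otherwise, where $\lambda>0$, $L\ge0$, $p>1$, and $w$ is a fixed probability density.*

*Moreover, for the linear loss and the 1-Lipschitz class,*
$$\beta\,W_1(P_g,\mathcal Q)\le\mathcal E(P_g),\tag{5}$$
*with equality for every $P_g$ when $\alpha P_d\le P_{\bar d}$.*

The WGAN-GP penalty of Gulrajani et al. (2017), which Sung et al. use in their experiments, is not convex. Its weight $w$ also depends on the current generator. The proof of (3) nevertheless adapts to its approximate equilibria.

**Proposition 1.** *Fix $P_g$ and a probability density $w$, which may depend on $P_g$. In (2), use the linear loss and $R(f)=\lambda\int(|\nabla f|-1)^2w\,dx$, $\lambda>0$, on bounded Lipschitz functions. Suppose that some such $f$ satisfies*
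$$V(P_g,f)\ge\sup_hV(P_g,h)-\varepsilon_1,\qquad\int f\,dP_g\ge\sup f-\varepsilon_2 .$$
*Then $W_1(P_g,\mathcal Q)\le\varepsilon_1/\beta+\varepsilon_2$.*

### 4.2 Discriminators That Can Force Seen Data

Let $X=[-1,1]^N$. Let $\mathcal K$ be a compact convex set of continuous functions that contains $0$ and a nonconstant function.

**Corollary 2.** *In each of the following cases, $\mathcal K+\mathbb R$ is not clipping-stable, so Theorem 2 applies to it.*

*(i) All members of $\mathcal K$ are differentiable in the interior of $X$.*

*(ii) $\mathcal K$ spans a finite-dimensional space.*

*(iii) $N\ge2$, and $\mathcal K$ is the closed convex hull of the ReLU networks of one fixed architecture with parameters in a compact set. For some $s>0$, these networks include $x\mapsto s(w\cdot x)_+$ for every unit vector $w$.*

*(iv) $N\ge2$, and $\mathcal K$ is the unit ball of the reproducing kernel Hilbert space of a continuous, strictly positive definite kernel. The space contains two functions that are $C^1$ near some interior point and have linearly independent gradients there.*

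For the linear loss, taking a closed convex hull does not change $C$. With that loss, case (iii) therefore applies to the networks themselves, whatever their depth and width.

Case (iv) includes the Gaussian and Laplace kernels, as two kernel sections $k(\cdot,y_1),k(\cdot,y_2)$ show. The restriction $N\ge2$ is needed: for $N=1$, the kernel $2+\min(x,y)$ gives the clipping-stable class $\{f:\int(f')^2\le1\}$.

The Gaussian kernel also falls under Theorem 4, because its functions are real analytic. For this kernel, $C^*>0$ unless $\alpha P_d\le P_{\bar d}$. Indeed, if $C^*=0$, take a minimizer $P_g$ and differentiate $V(P_g,tf)\le0$ at $t=0$. The MMD between $P_{\bar d}$ and $\alpha P_d+\beta P_g$ is then zero, so these measures are equal.

## 5 RELATED WORKS ABOUT UNSEEN DATA GENERATION

For unrestricted discriminators, the closest result is Theorem 1 of Tolstikhin et al. (2017). In our notation, it gives the minimizer $\beta p_g=(\gamma p_{\bar d}-\alpha p_d)_+$ with $\gamma\le1$. Membership in $\mathcal Q$ is thus already known in that setting. Asokan & Seelamantula (2020), Sinha et al. (2021) and Kong & Chaudhuri (2023) identify optimal generators for other GAN objectives with negative samples, again over all discriminators. Birrell et al. (2022) develop the general theory of divergences with restricted discriminators.

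Special cases of Theorem 1 have classical counterparts. With the Lipschitz class and the linear loss, the problem is related to partial optimal transport (Caffarelli & McCann, 2010; Figalli, 2010). In that setting, Nietert et al. (2022) locate discarded mass through level sets of the dual potential. With quadratic energies, bounds by the positive part of a signed measure appear in the theory of balayage and equilibrium measures (Gustafsson & Sakai, 1994; Kuijlaars & Dragnev, 1999).

The link between truncation and maximum principles comes from Beurling & Deny (1958) and its nonlinear extensions (Bénilan & Picard, 1979; Cipriani & Grillo, 2003). We use this idea throughout, and the proof of Corollary 2(iv) uses the finite Beurling–Deny representation. The obstruction in Corollary 2(iii), that mixtures of ReLU networks cannot have curved kinks, appears for two-layer networks in E & Wojtowytsch (2022).

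To our knowledge, the new results are the loss-independent criterion of Theorems 1 and 2, the bound (3), and Theorems 3 and 4.

## 6 CONCLUSIONS

The guarantee of the DSGAN does not require a discriminator of infinite capacity. It requires that clipping the discriminator's output be free, and among compact convex regularizers nothing weaker suffices.

Our results concern population objectives and unrestricted generators, and do not describe training dynamics. They also leave open nonconvex network classes under the logistic loss. Finally, the negative results concern supports, as (1) does. In the failing instances the two supports may be close together, and the seen density may be small where the generator concentrates.

## APPENDIX

## A PROOF OF THEOREM 1

We first show that restricting the generator to $\mathcal Q$ does not change the value of the game. We then test an arbitrary generator by lowering the ceiling of a discriminator.

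We use the following form of the minimax theorem (Fan, 1953). Let $Y$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be a convex set. If $W:Y\times Z\to\mathbb R$ is continuous and affine in $y$ and concave in $z$, then $\min_Y\sup_ZW=\sup_Z\min_YW$.

This applies to $V$ with $Y=\mathcal Q$ and $Z=\{R<\infty\}$. Indeed, the map $Q\mapsto\beta\,dQ/d\Delta$ identifies $\mathcal Q$ with the weakly compact convex set
$$\Big\{q\in L^2(\Delta):0\le q\le1,\ \int q\,d\Delta=\beta\Big\},$$
on which integrals of bounded Borel functions are continuous.

The functions $t-a(t)$ and $b(t)-t$ are convex and minimal at $0$. Hence
$$a(t)-a(s)\le t-s\le b(t)-b(s)\quad\text{whenever $s$ lies between $0$ and $t$.}\tag{6}$$

For $f\le c$, define
$$U(f,c)=\int a(f)\,dP_{\bar d}-\alpha\int b(f)\,dP_d-\beta b(c)-R(f),$$
and let $U^*=\sup\{U(f,c):c\ge0,\ f\le c\}$. Since $b$ is increasing, $C(P_g)\ge U^*$ for every $P_g$.

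**Proposition 2.** *For every bounded Borel $f$ there are $c\in\mathbb R$ and $Q\in\mathcal Q$ such that*
$$Q(f\ge c)=1,\qquad\beta Q=\Delta\ \text{ on }\{f>c\}.\tag{7}$$
*If $R$ is clipping-stable, then $V(Q,f)\le U^*$.*

*Proof.* Let $c=\sup\{t:\Delta(f\ge t)\ge\beta\}$. This number is finite, and $\Delta(f>c)\le\beta\le\Delta(f\ge c)$. Put
$$\beta Q=\Delta|_{\{f>c\}}+\theta\,\Delta|_{\{f=c\}},$$
with $\theta\in[0,1]$ chosen to give total mass $\beta$. This proves (7).

For the second claim we may assume $R(f)<\infty$. Define
$$\tilde f=\begin{cases}f\wedge c,&c\ge0,\\ (f-c)\wedge0,&c<0.\end{cases}$$
In both cases:

- $R(\tilde f)\le R(f)$;
- $\tilde f(x)$ lies between $0$ and $f(x)$ for every $x$;
- $f-\tilde f$ equals $(f-c)_+$ plus a constant.

The measure $P_{\bar d}-\alpha P_d-\beta Q$ has total mass zero. By (7), it is nonpositive on $\{f>c\}$. Thus (6) gives
$$V(Q,f)-V(Q,\tilde f)\le\int(f-c)_+\,d(P_{\bar d}-\alpha P_d-\beta Q)\le0 .$$
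Finally, $\tilde f\le c_+$, with equality $Q$-almost everywhere. Hence $V(Q,\tilde f)=U(\tilde f,c_+)\le U^*$. □

*Proof of Theorem 1.* (a) By the minimax theorem and Proposition 2,
$$\min_{Q\in\mathcal Q}C(Q)=\sup_f\min_{Q\in\mathcal Q}V(Q,f)\le U^*\le C^*.$$
This proves (a), and it also shows that $C^*=U^*$.

(b) We may assume that $\rho(\phi)$ and $C(P_g)$ are finite. Put $\ell=\|\phi\|_\infty$, $A=a'(-\ell)\ge1$ and $B=b'(-\ell)\le1$. Take $c\ge0$ and $f\le c$ with $R(f)<\infty$, and set
$$h=f\wedge(c-\phi),\qquad e=f-h.$$
Then $0\le e\le\phi$. Invariance under constants gives $R(h)\le R(f)+\rho(\phi)$.

Wherever $e>0$, we have $h=c-\phi\ge-\ell$. Since $a'$ is nonincreasing and $b'$ is nondecreasing,
$$a(f)-a(h)\le Ae,\qquad b(f)-b(h)\ge Be,\qquad b(c)-b(h)\ge b(c)-b(c-\phi)\ge B\phi .$$
Therefore
$$\begin{aligned}V(P_g,h)-U(f,c)&\ge-A\int e\,dP_{\bar d}+B\Big(\alpha\int e\,dP_d+\beta\int\phi\,dP_g\Big)-\rho(\phi)\\
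&\ge\beta\int\phi\,dP_g-\int e\,d(P_{\bar d}-\alpha P_d)-(A-1)\ell-(1-B)\ell-\rho(\phi)\\
&\ge\beta\int\phi\,dP_g-\int\phi\,d\Delta-\omega(\ell)-\rho(\phi).\end{aligned}$$
The left side is at most $C(P_g)-U(f,c)$. Letting $U(f,c)$ approach $U^*=C^*$ gives (3).

(c) Let $\mathcal E(P_g)=0$. Apply (3) to $t\phi$, divide by $t$, and let $t\downarrow0$. This gives $\beta\int\phi\,dP_g\le\int\phi\,d\Delta$ for every nonnegative $\phi\in C_c^\infty(\mathbb R^N)$. Both measures are finite Borel measures, so $\beta P_g\le\Delta$. □

## B PROOF OF THEOREM 2

For compact $R$, write
$$U(f)=U(f,\max f)=\min_{P_g}V(P_g,f).$$
The probability measures on the cube form a weakly compact set. The minimax theorem therefore shows that $C$ attains its minimum and that $C^*=\sup_fU(f)$. Consequently, if $f^*$ maximizes $U$, then
$$\mathcal E(P_g)\ge V(P_g,f^*)-U(f^*)=\beta\int\big(b(\max f^*)-b(f^*)\big)\,dP_g .\tag{8}$$
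We construct the discriminator $f^*$ first, and then an instance for which it maximizes $U$.

**Step 1: a discriminator with a peak.** Compactness and invariance under constants make $R$ lower semicontinuous in the uniform norm. Since $R$ is not clipping-stable, after subtracting a constant we obtain $f_0$ such that $h=f_0\wedge0$ satisfies $R(h)>R(f_0)$. In particular, $R(f_0)<\infty$, so $f_0$ and $h$ are continuous.

For $0<\varepsilon\le1$, define on continuous functions
$$J_\varepsilon(f)=R(f)+\varepsilon\max f+\frac\varepsilon2\int f_+^2\,dx+\frac1{2\varepsilon}\int\big[(h-\varepsilon-f)_+^2+(f-f_0)_+^2\big]dx .$$
The cube has volume at least one, so
$$J_\varepsilon(f)\ge R(f)+\varepsilon\max f+\tfrac12(\min h-1-\max f)_+^2 .\tag{9}$$
Hence $R(f)$ and $|\max f|$ are bounded on each sublevel set of $J_\varepsilon$. These sets are closed and therefore compact. So $J_\varepsilon$ has a minimizer $f_\varepsilon$, and
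$$J_\varepsilon(f_\varepsilon)\le J_\varepsilon(f_0)=R(f_0)+O(\varepsilon).$$

We claim that $\max f_\varepsilon>0$ for small $\varepsilon$. Suppose instead that $\max f_\varepsilon\le0$ along a sequence $\varepsilon\to0$. By (9), $\max f_\varepsilon$ is bounded below along this sequence. It follows that $R(f_\varepsilon)\le R(f_0)+O(\varepsilon)$ and that the last integral in $J_\varepsilon(f_\varepsilon)$ is $O(\varepsilon)$.

By compactness, a subsequence converges uniformly to a function $f$ with
$$R(f)\le R(f_0),\qquad h\le f\le f_0,\qquad f\le0.$$
The last two conditions force $f=h$, which contradicts $R(h)>R(f_0)$. This proves the claim. Fix $\varepsilon$ with $M:=\max f_\varepsilon>0$.

**Step 2: the optimality condition.** Define the nonnegative continuous functions
$$u=\varepsilon^{-1}(h-\varepsilon-f_\varepsilon)_+,\qquad v=\varepsilon^{-1}(f_\varepsilon-f_0)_++\varepsilon(f_\varepsilon)_+ .$$
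The closed support of $u$ lies in $\{f_\varepsilon\le h-\varepsilon\}$, and that of $v$ lies in $\{f_\varepsilon\ge h\}$. These sets are disjoint. Moreover, $v>0$ on the nonempty relatively open set $\{f_\varepsilon>0\}$.

Let $R(f)<\infty$. Compare $f_\varepsilon$ with $f_\varepsilon+s(f-f_\varepsilon)$ and let $s\downarrow0$. Using the convexity of $R$ and of the maximum, we get
$$\int(f-f_\varepsilon)(u-v)\,dx\le R(f)-R(f_\varepsilon)+\varepsilon(\max f-\max f_\varepsilon).\tag{10}$$
The choices $f=f_\varepsilon\pm1$ give $\int u=\int v+\varepsilon$. Because of this identity, (10) remains true, with the same $u$ and $v$, when a constant is added to $f_\varepsilon$.

**Step 3: the instance.** Consider the continuous function
$$\Psi(t)=\int\frac{u}{a'(f_\varepsilon+t)}\,dx-\int\frac{v}{b'(f_\varepsilon+t)}\,dx-\frac{\varepsilon}{b'(M+t)} .$$
We have $a'\le1\le b'$ on $[0,\infty)$, and the reverse inequalities on $(-\infty,0]$. Thus $\Psi(t)\ge0$ for large positive $t$ and $\Psi(t)\le0$ for large negative $t$. Choose $t$ with $\Psi(t)=0$, and put $f^*=f_\varepsilon+t$. Define
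$$\lambda^{-1}=\int\frac u{a'(f^*)}\,dx,\qquad p_{\bar d}=\frac{\lambda u}{a'(f^*)},\qquad\alpha p_d=\frac{\lambda v}{b'(f^*)},\qquad\beta=\frac{\lambda\varepsilon}{b'(M+t)},$$
where $\alpha$ is determined by $\int p_d=1$. Both $\alpha$ and $\beta$ are positive, and $\Psi(t)=0$ says that $\alpha+\beta=1$. The densities are continuous and have disjoint closed supports.

Form $U$ with this instance and the regularizer $\lambda R$. The tangent inequalities for $a$ and $b$, followed by (10), give
$$U(f)-U(f^*)\le\lambda\Big[\int(f-f^*)(u-v)\,dx-\varepsilon(\max f-\max f^*)-R(f)+R(f^*)\Big]\le0 .$$
So $f^*$ maximizes $U$. On $\{p_d=0\}$ we have $f_\varepsilon\le0$, and hence $f^*\le t$. Now (8) gives (4) with
$$\kappa^{-1}=\beta\,\big(b(M+t)-b(t)\big)>0.\qquad\square$$

## C PROOF OF THEOREM 3

Denote the right side of the identity by $2d$. For a generator $P$, write $\tau_P=P_{\bar d}-\alpha P_d-\beta P$. This measure has total variation norm at most $2$.

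**Upper bound.** Given $f\in\mathcal F$, choose $c$ and $Q$ as in (7). Then $\tau_Q\le0$ on $\{f>c\}$, and $f\wedge c=c$ holds $Q$-almost everywhere. For every $P_g$, it follows that
$$\int f\,d\tau_Q\le\int(f\wedge c)\,d\tau_Q\le\int(f\wedge c)\,d\tau_{P_g}\le C(P_g)+2d .$$
The minimax theorem on $\mathcal Q$ now gives $\min_{\mathcal Q}C\le C^*+2d$.

**Lower bound.** If $d=0$, there is nothing to prove. Otherwise, take $f\in\mathcal F$ such that $h=f\wedge0$ has distance $d_0>0$ from $\mathcal F$. By invariance under constants, $d_0$ can be taken arbitrarily close to $d$.

Separate $\mathcal F$ from the open ball of radius $d_0$ about $h$. The Hahn–Banach and Riesz theorems give a signed measure $\tau$ with $|\tau|(X)=2$ and
$$\int h\,d\tau\ge m+2d_0,\qquad\text{where } m=\sup_{f'\in\mathcal F}\int f'\,d\tau\ge0 .$$
Since $\mathcal F$ contains all constants, $\tau(X)=0$. Thus $\tau_+$ and $\tau_-$ are mutually singular probability measures.

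Put $A=\{f>0\}$ and $\beta=\tau_-(A)$. If $\beta=0$, then $\int h\,d\tau\le\int f\,d\tau\le m$. If $\beta=1$, then $\int h\,d\tau\le0$. Both are impossible, so $0<\beta<1$.

Take $P_{\bar d}=\tau_+$ and $\alpha P_d=\tau_-|_{X\setminus A}$. This instance satisfies (H) and has $\Delta=\tau_+$. The generator $\tau_-|_A/\beta$ has loss $m$, so $C^*\le m$.

For $Q\in\mathcal Q$, the measure $\tau_+-\beta Q$ lies between $0$ and $\tau_+$. Since $h\le f$ and $h\le0$,
$$C(Q)\ge\int f\,d(\tau_+-\beta Q)-\int h\,d\tau_-\ge\int h\,d\tau\ge C^*+2d_0 .\qquad\square$$

## D PROOF OF THEOREM 4

We modify the densities near the peak of a discriminator. A fixed point argument then makes that discriminator optimal for the modified instance. We use $U$ as in Appendix B.

**Step 1: a compact set of candidates.** Let $B$ bound $\max f-\min f$ on $\mathcal F$, and put $\mathcal F_B=\{f\in\mathcal F:\|f\|_\infty\le B\}$. This set is compact and convex.

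If $f\in\mathcal F$ has no zero, shift it toward $0$ until it has one. The result lies in $\mathcal F_B$, and by (6) the shift does not decrease $V(P_g,f)$ for any $P_g$. So, in every instance, $U$ attains its maximum over $\mathcal F$ in $\mathcal F_B$.

For the given instance, the set
$$\mathcal L=\{f\in\mathcal F_B:U(f)\ge C^*/2\}$$
is nonempty, compact and convex. It contains no constant, because $a\le b$.

Write $z_f=\max f-f$. We claim that
$$\sup_{f\in\mathcal L}\mathrm{Leb}\{z_f\le2\eta\}\to0\quad\text{as }\eta\downarrow0.\tag{11}$$
By compactness, it suffices to consider $f_n\to f$ in $\mathcal L$ and $\eta_n\to0$. Then
$$\{z_{f_n}\le2\eta_n\}\subseteq\{z_f\le2\eta_n+2\|f_n-f\|_\infty\}.$$
The measure of the right side tends to $\mathrm{Leb}\{z_f=0\}=0$, which proves (11).

**Step 2: the modified densities.** For $f\in\mathcal L$, set
$$\chi_f=1\wedge(z_f/\eta-1)_+,\qquad\psi_f=(\eta-z_f)_+ .$$
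Let $q=(p_{\bar d}-\alpha p_d)_+$, and define
$$p^f_{\bar d}=(1-\eta)\chi_f\,p_{\bar d}+\theta\chi_f\,q,\qquad p^f_d=(1-\eta)\chi_f\,p_d+\theta'\psi_f ,$$
where $\theta,\theta'>0$ make both integrals equal to one. This is possible for small $\eta$, because $\int\psi_f>0$ and, by (11), $\int\chi_fq\ge\beta/2$. The new densities are continuous, and they depend continuously on $f$ in $L^1$.

They also satisfy (H). Indeed, suppose that $p_d^f(x)>0$. If $\psi_f(x)>0$, then $\chi_f(x)=0$, so $p^f_{\bar d}(x)=0$. Otherwise $p_d(x)>0$, so $q(x)=0$ and $p^f_{\bar d}(x)\le\alpha p^f_d(x)$.

In each definition, the first summand lies below the original density. By (11), its mass tends to one as $\eta\downarrow0$, uniformly in $f$. Hence both new densities tend to the original ones in $L^1$, uniformly in $f\in\mathcal L$.

**Step 3: the fixed point.** Let $U_f$ be the functional $U$ of the modified instance. Take $\eta$ small enough to give the desired $L^1$ accuracy and to ensure $|U_f-U|\le C^*/4$ on $\mathcal F_B$ for all $f\in\mathcal L$. Then
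$$\Gamma(f)=\operatorname{argmax}_{\mathcal F_B}U_f$$
is a nonempty compact convex subset of $\mathcal L$. The map $\Gamma$ has closed graph, because $(f,h)\mapsto U_f(h)$ is continuous.

A closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a Banach space to itself, has a fixed point (Glicksberg, 1952). So there is $f\in\Gamma(f)$.

For the modified instance of this $f$, (8) holds with $f^*=f$. On $\{p_d^f=0\}$ we have $f\le\max f-\eta$. This gives (4) with $\kappa^{-1}=\beta\,(b(\max f)-b(\max f-\eta))$. □

## E PROOFS FOR THE APPLICATIONS

**Proposition 3.** *Suppose that $\beta\int\phi\,dP_g-\int\phi\,d\Delta\le\varepsilon$ for every bounded 1-Lipschitz $\phi\ge0$. Then $\beta W_1(P_g,\mathcal Q)\le\varepsilon$.*

*Proof.* For a bounded 1-Lipschitz $f$, choose $c$ and $Q$ as in (7). Then
$$\beta\int f\,d(P_g-Q)=\beta\int(f-c)\,dP_g-\int(f-c)_+\,d\Delta\le\varepsilon,$$
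by the hypothesis with $\phi=(f-c)_+$. By Kantorovich–Rubinstein duality, $W_1(P_g,Q)$ is the supremum of $\int f\,d(P_g-Q)$ over such $f$. The minimax theorem on $\mathcal Q$ gives the claim. □

*Proof of Corollary 1.* In case (i), the class is closed under pointwise minima and negation. Hence $\rho(\phi)=0$ for every nonnegative $\phi\in\mathcal F$. The class contains small multiples of each function in $C_c^\infty$, so (T) holds.

In case (ii), the gradient of $f\wedge(-\phi)$ equals $\nabla f$ or $-\nabla\phi$ almost everywhere. Hence $\rho(0)=0$ and $\rho(t\phi)\le R(-t\phi)=O(t^p)$. Theorem 1(c) therefore applies in both cases.

Inequality (5) follows from (3) and Proposition 3. If $\alpha P_d\le P_{\bar d}$, then $\mathcal Q=\{\Delta/\beta\}$ and $C(P_g)=\beta W_1(P_g,\Delta/\beta)$, which gives equality. □

*Proof of Proposition 1.* Let $\phi\ge0$ be bounded and 1-Lipschitz. For $\eta>0$, put
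$$\phi_\eta(x)=\min_{y\in\eta\mathbb Z^N}\big(\phi(y)+|x-y|\big).$$
Then $\phi\le\phi_\eta\le\phi+\eta\sqrt N$. Locally, $\phi_\eta$ is a minimum of finitely many cones of slope one, so $|\nabla\phi_\eta|=1$ almost everywhere.

Put $c=\sup f$ and $h=f\wedge(c-\phi_\eta)$. Almost everywhere, either $\nabla h=\nabla f$ or $|\nabla h|=1$. Thus $R(h)\le R(f)$. Using $0\le f-h\le\phi_\eta$ and $h\le c-\phi_\eta$, we obtain
$$\varepsilon_1\ge V(P_g,h)-V(P_g,f)\ge-\int\phi_\eta\,d\Delta+\beta\int(f-c+\phi_\eta)\,dP_g .$$
Since $\int(f-c)\,dP_g\ge-\varepsilon_2$, letting $\eta\downarrow0$ gives the hypothesis of Proposition 3 with $\varepsilon=\varepsilon_1+\beta\varepsilon_2$. □

*Proof of Corollary 2.* (i) A nonconstant $f\in\mathcal K$ has $\nabla f(x_0)\ne0$ at some interior point $x_0$. Then $f\wedge f(x_0)$ is not differentiable at $x_0$.

(ii) The range of a nonconstant $f\in\mathcal K$ is an interval. For $c$ in its interior, the functions $t\mapsto t\wedge c$ have distinct kinks. The infinitely many functions $f\wedge c$ are therefore linearly independent.

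(iii) Let $f_\theta$, $\theta\in\Theta$, be the networks. Since $\Theta$ is compact, the members of $\mathcal K$ are exactly the mixtures $\int f_\theta\,d\pi(\theta)$, where $\pi$ is a probability measure on $\Theta$.

The $f_\theta$ are uniformly Lipschitz, and each is locally affine outside finitely many hyperplanes. For $N\ge2$, a hyperplane meets the sphere $\Sigma=\{|x|=1/2\}$ in a set of surface measure zero. So the two one-sided radial derivatives of each $f_\theta$ agree almost everywhere on $\Sigma$. These derivatives are Borel in $(\theta,x)$, being limits of difference quotients. By Fubini's theorem and dominated convergence, every mixture has a two-sided radial derivative at almost every point of $\Sigma$.

Averaging $s(w\cdot x)_+$ over unit vectors $w$ shows that $s'|x|\in\mathcal K$ for some $s'>0$. Its clipped version $s'(|x|\wedge\frac12)$ has a two-sided radial derivative at no point of $\Sigma$. It therefore does not belong to $\mathcal K+\mathbb R$.

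(iv) Let $H$ be the Hilbert space and $k_y=k(\cdot,y)$. Suppose that $\mathcal K+\mathbb R$ is clipping-stable. For a finite set $Y\subset X$ and $v\in\mathbb R^Y$, define
$$E(v)=\min\{\|f\|_H^2:\ f|_Y-v\text{ is constant}\}.$$
By strict positive definiteness, $E$ is a finite nonnegative quadratic form. It vanishes on constants. Clipping stability and scaling give $E(v\wedge0)\le E(v)$.

Apply this to $v=-e_y+te_z$, where $e_y,e_z$ are distinct coordinate vectors, and let $t\downarrow0$. This shows that the off-diagonal entries of $E$ are nonpositive. Its row sums are zero, so
$$E(v)=\sum_{\{y,z\}\subseteq Y}c_{yz}\,(v(y)-v(z))^2\quad\text{with }c_{yz}\ge0.\tag{12}$$

Let $F=(f_1,f_2)$ consist of the two functions in the hypothesis. There are a two-dimensional square $T\subset X$ of side $r>0$ and a constant $L$ such that $|y-z|\le L|F(y)-F(z)|$ on $T$. By (12), for every finite $Y\subset T$ and every 1-Lipschitz $v$ on $Y$,
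$$E(v)\le L^2\big(E(f_1|_Y)+E(f_2|_Y)\big)\le L^2\big(\|f_1\|_H^2+\|f_2\|_H^2\big)=:B^2 .$$

Take $Y$ to be a $2n\times n$ grid in $T$ with spacing $s=r/(2n)$. Split it into $n^2$ adjacent pairs $(y_i,z_i)$. For any signs $\sigma_i$, the function given by $v(y_i)=-v(z_i)=\sigma_is/2$ is 1-Lipschitz on $Y$. Applying the reproducing property to the minimizer that defines $E(v)$, we get
$$n^2s=\sum_i\sigma_i\big(v(y_i)-v(z_i)\big)\le B\,\Big\|\sum_i\sigma_i(k_{y_i}-k_{z_i})\Big\|_H .$$
Squaring and averaging over all choices of signs yields
$$r/2\le B\max_i\|k_{y_i}-k_{z_i}\|_H.$$
The right side tends to zero as $n\to\infty$, because $k$ is uniformly continuous. This is a contradiction. □
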